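# Random Forests, End Cuts, and the Critical Number of Candidate Variables in Sparse Models

Claude

*Autonomous unpublished manuscript*

## Abstract

At each node, a random forest searches $F$ randomly drawn input variables out of $d$. Existing consistency theorems for forests with unmodified CART splits need $d/F=o(\log n)$, which excludes the common choice $F=\sqrt d$ when $d$ is a power of the sample size $n$. We study the range $d=n^{b+o(1)}$, $F=d^{a+o(1)}$, with $0<a<1$ and $0<b(1-a)<1$. The inputs are independent and uniform, a fixed number of them are relevant, and the response is binary or has additive noise with an exponential moment. We show that the outcome is governed by a tail index $\gamma$ of the response. Without resampling, $\gamma$ is the ratio of the variance to the best sub-Gaussian variance proxy. If $a$ exceeds the index on every box of the relevant variables, suitably stopped forests are consistent for all continuous additive or monotone regression functions. If $a$ is below the index at the root, the forest is asymptotically no better than a constant in squared error, for any terminal node size. For nondegenerate regression functions with unique population splits, and suitably stopped trees, we find the exact critical value of $a$. The bootstrap changes the index. For a linear signal with Gaussian noise, the bootstrap forest with a suitable node size is consistent for every $a$ in our range, while the forest grown on the original data or on subsamples fails for every such $a$ and every node size.

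**Key Words:** Bootstrap, consistency, end-cut preference, random input selection, sub-Gaussian distributions.

## 1 Introduction

The random forests of Breiman (2001) average regression trees that are randomized in two ways. Each tree is grown on a bootstrap sample, and each split is the best one among $F$ randomly drawn input variables. Small values such as $F=\sqrt d$ are routinely used even when nearly all of the $d$ inputs are irrelevant. Most nodes are then offered only noise variables. This paper asks when the trees can survive so many useless splits.

We observe independent copies $(\mathbf x_i,y_i)$, $i=1,\dots,n$, of a pair $(\mathbf X,Y)$ and estimate $g(\mathbf x)=E(Y\mid \mathbf X=\mathbf x)$. An estimator $\hat g$ is consistent if
$$\mathrm{IMSE}(\hat g)=E[\hat g(\mathbf X)-g(\mathbf X)]^2\to0 .$$
When the number of relevant inputs is fixed, a path down a tree meets a relevant candidate after about $d/F$ steps. So the forest can learn only if its paths are at least that long.

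Lin and Jeon (2002) explained the adaptivity of forests with small $F$ through the position of the cuts. A cut on a variable with a strong linear signal is close to a bisection, and a cut on a noise variable shrinks the node more slowly. Their heuristic treats the latter cut as uniformly distributed. Typical paths would then have length of order $\log n$, and $F=d^a$ would always fail in polynomial dimension. We show that the best cut on noise can shrink the node polynomially more slowly than this. Whether it does depends on the tails of the response and on the use of the bootstrap.

**Example 1** *Let $Y=X^{(1)}+3X^{(2)}+\epsilon$, with $\mathbf X$ uniform on $[0,1]^d$, $d=n$ and $F=\lceil\sqrt d\,\rceil$. Split every node that has more than $n/\log n$ points. If $\epsilon$ is Gaussian and the trees use the original data, our results give $\liminf \mathrm{IMSE}\ge5/6$, the error of the best constant. If the trees use bootstrap samples, the IMSE tends to zero. It also tends to zero without the bootstrap if $\epsilon$ has a Laplace distribution.*

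Scornet, Biau and Vert (2015) proved consistency of CART forests for additive models in fixed dimension. Chi, Vossler, Fan and Lv (2022) allowed polynomial dimension, with $F$ a fixed fraction of $d$. The closest result is that of Klusowski and Tian (2024, Corollary 5.2). For additive models they prove consistency of forests of depth $D$ when $DF/d\to\infty$ and $2^D\log(nd)/n\to0$. They allow much more general input distributions than we do, but these conditions force $d/F=o(\log n)$. Theoretical work usually replaces the bootstrap by subsampling, and Biau and Scornet (2016, Section 4.1) note that its role is poorly understood. Example 1 shows that the replacement can decide consistency.

The tendency of CART to cut noise variables near an end is classical (Breiman, Friedman, Olshen and Stone, 1984, Section 11.8). It was quantified by Cattaneo, Klusowski and Tian (2022) and by Xu, Cai and Tan (2026). The idea that end cuts help a forest, because they save observations for later splits, is due to Ishwaran (2015). The competition between short and long stretches of a random walk, and the role of the sub-Gaussian variance proxy in it, are known from scan statistics (Kabluchko and Wang, 2014). Our contribution is to follow this competition through polynomially many splits that reuse the same data, and to derive the consistency threshold from it.

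Section 2 defines the tail index and describes the two possible behaviors of a path. Section 3 contains the main theorems, and Section 4 compares the bootstrap with subsampling. Section 5 discusses the results and their limits. The proofs are in Section 6.

## 2 End cuts and balanced cuts

Throughout, $\mathbf X$ is uniform on $[0,1]^d$. The first $s$ inputs are called relevant. The vector $(X^{(1)},\dots,X^{(s)},Y)$ has a fixed law and is independent of the other inputs. We regard $g$ as a function on $[0,1]^s$ and assume that it is continuous. The response is of one of two kinds:

* $Y=g(\mathbf X)+\epsilon$, where $\epsilon$ is independent of $\mathbf X$, has mean zero and positive variance, and satisfies $Ee^{c_0|\epsilon|}<\infty$ for some $c_0>0$;
* $Y\in\{0,1\}$ and $0<g<1$. In this case we put $c_0=1$.

We always assume
$$d=n^{b+o(1)},\qquad F=d^{a+o(1)},\qquad 0<a<1,\qquad 0<b(1-a)<1. \tag{1}$$
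If $b(1-a)>1$, every path has at most $n=o(d/F)$ steps and nothing can be learned. For $F=\sqrt d$, condition (1) allows every $b<2$.

Each tree gives the observations multiplicities $w_i$, independently of the data. Under *plain sampling*, $w_i=1$ for all observations, or for a random subset containing a fixed fraction of them. Under *bootstrap sampling*, $w_i$ counts the appearances of $i$ in $n$ draws with replacement. Observations with $w_i=0$ are dropped, and the word *points* refers to the remaining distinct observations.

A node is terminal if it has at most $k$ points or has depth $D$, where $1\le k\le n$ and $1\le D\le\infty$. At any other node, $F$ candidate variables are drawn without replacement. The node is split on one of them so as to maximize the CART gain
$$G=\frac{\Omega S^2}{\Omega^-\Omega^+},\qquad S=\sum_{i\in\text{left child}}w_i(y_i-\bar y). \tag{2}$$
Here $\Omega,\Omega^-,\Omega^+$ are the total multiplicities of the node and its children, and $\bar y$ is the weighted mean of the node. For binary responses this is the Gini rule. Ties are broken by a fixed ordering of variables and ranks. There is no lower limit on the size of a child.

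A tree predicts by the weighted mean of the terminal node, clipped to a fixed interval containing the range of $g$. The forest $\hat g$ averages any number of trees, finite or infinite. We call the stopping rule *admissible* if
$$D\le kn^{-\delta}\quad\text{for some fixed }\delta\in(0,1). \tag{3}$$
This keeps the number of terminal nodes below $2n^{1-\delta}$.

A *box* is a closed hyper-rectangle $A\subset[0,1]^s$, possibly with sides of length zero. Parametrized by their endpoints, the boxes form a compact space. The box of a node is the closure of its projection on the relevant variables. Let $\mu_A$ be the following law of a pair $(y,w)$ with independent components. The first is the response when the relevant inputs are uniform on $A$. The second equals $1$ under plain sampling, and is a Poisson(1) variable conditioned to be positive under bootstrap sampling.

**Definition 1** *For a law $\mu$ of $(y,w)$, let $z=y-E(wy)/E(w)$ and put*
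$$v(\mu)=\frac{E(w^2z^2)}{E(w)},\qquad \tau(\mu)=\inf\Big\{\theta>0:\ E\exp\big[w(\lambda z-\lambda^2\theta/2)\big]\le1\ \text{ for all }\lambda\in\mathbb R\Big\},$$
*with $\inf\emptyset=\infty$. Write $v(A)$ and $\tau(A)$ when $\mu=\mu_A$. The tail index of $A$ is $\gamma(A)=v(A)/\tau(A)$.*

Under plain sampling, $v$ is the variance of the response and $\tau$ is its smallest sub-Gaussian variance proxy.

**Lemma 1** *The function $\gamma$ is continuous and takes values in $[0,1]$. If $\theta>\tau(A)$ for some box $A$, then $\sup_{A'}\int e^{wy^2/(2\theta)}d\mu_{A'}<\infty$.*

The following heuristic explains the index. Among $F$ noise variables, the best split near an end has gain about $2\tau\log F$. While the path waits for a relevant candidate, it examines about $d$ noise variables, and the best central split among them has gain about $2v\log d$. So the splits near the ends keep out all central splits when $\tau\log F>v\log d$, that is, when $a>\gamma$.

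We now make this precise. Put $L=\log n$ and $\ell=\lceil L^{10}\rceil$. A split is an *end cut* if one child has at most $\ell$ points. It is *balanced* if each child has at least $1/100$ of the total multiplicity.

The candidate sets along the path of any given input are independent. The law of a tree's prediction at that input is therefore unchanged if all nodes of depth $t-1$ share one candidate set $M_t$, and we adopt this convention. Step $t$ is *relevant* if $M_t$ contains a relevant variable. Let $t_1<t_2<\cdots$ be the relevant steps, with $t_0=0$. The gaps between them are independent geometric variables with mean $(1+o(1))d/(sF)$. By *the path* we mean the sequence of nodes containing a point $i_0$ chosen uniformly at random.

**Proposition 1** *Let $\mathcal K$ be a compact set of boxes on which $\gamma<a$. Let the stopping rule be admissible and let $K$ be a constant. With probability tending to one, every split on an irrelevant variable that the path makes in its first $Kd/F$ steps, before its box first lies outside $\mathcal K$, is an end cut.*

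**Proposition 2** *Let $\mathcal K$ be a compact set of boxes on which $\gamma>a$. There is $\kappa>0$ such that the following holds with $T=\lceil n^{-\kappa}d/F\rceil$, for every admissible stopping rule and every fixed $m\ge0$. The probability that the path has its box in $\mathcal K$ after step $t_m$, and then makes $T$ further steps, tends to zero.*

In the first case, polynomially many noise splits together remove a negligible fraction of the sample. In the second case, the noise splits use up the node before the next relevant candidate arrives.

## 3 Number of candidate variables

Let $\bar g(A)$ be the average of $g$ on $A$. Cutting side $j$ of $A$ at the fraction $\rho\in[0,1]$ gives two boxes $A^-,A^+$ and the population gain
$$\Gamma_j(A,\rho)=\rho(1-\rho)\,[\bar g(A^-)-\bar g(A^+)]^2 .$$
We call $g$ *nondegenerate* if $\max_\rho\Gamma_j(A,\rho)>0$ whenever side $j$ of $A$ has positive length. This holds if $g$ is strictly increasing or strictly decreasing in each relevant variable. It also holds if $g$ is additive and none of its $s$ components is constant on an interval.

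**Theorem 1** *Let $g$ be additive, or monotone in each variable, or nondegenerate. Suppose that $a>\max_A\gamma(A)$. Then the forest is consistent for every admissible stopping rule with*
$$k/n\to0,\qquad DF/d\to\infty. \tag{4}$$
*If moreover $g$ is continuously differentiable and none of its $s$ partial derivatives has a zero, no depth limit is needed: for some $\kappa>0$, the forest is consistent with $D=\infty$ and any $k$ such that $n^{1-\kappa}\le k=o(n)$.*

By (1), the choice $k=\lceil n/\log n\rceil$, $D=\lceil (d/F)\log n\rceil$ always satisfies (3) and (4).

**Theorem 2** *(i) If $a<\gamma([0,1]^s)$, then for every choice of $k$ and $D$, including fully grown trees,*
$$\liminf \mathrm{IMSE}(\hat g)\ge \mathrm{var}\,g(\mathbf X).$$
*(ii) If $g$ is nondegenerate and $a<\gamma(\{\mathbf x\})$ for some $\mathbf x\in[0,1]^s$, then $\liminf\mathrm{IMSE}(\hat g)>0$ for every admissible stopping rule.*

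For nondegenerate $g$, these theorems match whenever $\gamma$ is largest at the root or at a single point. In the remaining cases, the threshold depends on the boxes that the trees visit. The *population cells* are defined recursively. The cube $[0,1]^s$ is one of them. If $A$ is one and $j\le s$, so are the two boxes obtained by cutting side $j$ at a maximizer of $\Gamma_j(A,\cdot)$.

**Theorem 3** *Let $g$ be nondegenerate, and suppose that $\Gamma_j(A,\cdot)$ has a unique maximizer for every population cell $A$ and every $j\le s$. Put*
$$a^*=\sup\{\gamma(A): A\text{ is a population cell}\}.$$
*If $a>a^*$, the forest is consistent for every admissible stopping rule satisfying (4). If $a<a^*$, then $\liminf\mathrm{IMSE}(\hat g)>0$ for every admissible stopping rule.*

For a linear function with nonzero coefficients the maximizer is $\rho=1/2$, and the population cells are the dyadic boxes.

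**Example 2** *Let $Y$ be binary and $g$ nondegenerate. By the intermediate value theorem, each $\mu_A$ equals some $\mu_{\{\mathbf x\}}$. So Theorems 1 and 2 give the critical exponent $\max_{\mathbf x}\gamma(\{\mathbf x\})$, with no uniqueness assumption. A Bernoulli($p$) variable has smallest variance proxy $(1-2p)/[2\log\{(1-p)/p\}]$ (Kearns and Saul, 1998; Buldygin and Moskvichova, 2013). Under plain sampling the critical exponent is therefore*
$$\max_{\mathbf x}\frac{\eta(\mathbf x)}{\sinh\eta(\mathbf x)},\qquad \eta=\log\frac{g}{1-g},$$
*where the ratio is $1$ at $\eta=0$. Some values are:*

| $p$ | 0.01 | 0.05 | 0.10 | 0.11 | 0.20 | 0.50 |
|---|---|---|---|---|---|---|
| $\gamma$ | 0.093 | 0.311 | 0.494 | 0.525 | 0.739 | 1 |

*Thus $F=\sqrt d$ gives consistency under (3) and (4) if $g\le0.10$ everywhere. It does no better than a constant if $0.11\le P(Y=1)\le0.89$.*

## 4 Bootstrap samples

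The copies of a repeated observation are adjacent in the ordering of every variable. A point with residual $z$ and multiplicity $w$ therefore offers an end cut of gain about $wz^2$. The bootstrap only doubles $v$, but it can make $\tau$ infinite.

**Corollary 1** *Let the noise be Gaussian, and let $a,b$ be any exponents satisfying (1).*

*(i) Under bootstrap sampling, $\gamma\equiv0$. The conclusions of Theorem 1 hold for all the regression functions and stopping rules listed there.*

*(ii) Under plain sampling, the forest is inconsistent for every nondegenerate $g$ and every admissible stopping rule. If $g$ is linear, then $\liminf\mathrm{IMSE}(\hat g)\ge\mathrm{var}\,g(\mathbf X)$ for all $k$ and $D$.*

Proof: Under bootstrap sampling $w$ is unbounded, so $\int e^{wy^2/(2\theta)}d\mu_A=\infty$ for every $\theta$. By Lemma 1, $\tau\equiv\infty$. Under plain sampling, $\gamma(\{\mathbf x\})=1$, and Theorem 2(ii) applies. A uniform variable has $\tau=v$, since $\sinh(\lambda)/\lambda\le e^{\lambda^2/6}$, and this property passes to independent sums. So $\gamma([0,1]^s)=1$ for linear $g$, and Theorem 2(i) applies. ∎

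Lemma 1 also gives $\gamma\equiv0$ for Laplace noise under either sampling scheme. This establishes all the claims in Example 1.

**Example 2 (cont.)** *Consider bootstrap sampling with $F=\sqrt d$, the usual setting for classification. Here $v=2p(1-p)$, and the inequality in Definition 1 reads $E\phi(\lambda z-\lambda^2\theta/2)\le1$, where $\phi(x)=\exp(e^x-1)$. Taking $\lambda=(1-p)/\theta$ and keeping only the term $Y=1$ gives*
$$\gamma\le\frac{4p}{1-p}\log\Big(1+\log\frac1p\Big).$$
*This is below $1/2$ for $p\le0.09$. So the forest is consistent under (3) and (4) if $g\le0.09$ everywhere.*

*For $p=1/2$, rescale so that $z=\pm1$ and $v=2$. Then $\theta=3$ satisfies the inequality. Indeed, both arguments of $\phi$ are at most $1/6$. For $|\lambda|\le1/3$ use $\phi(x)\le1+x+1.2x^2$, valid for $x\le1/6$. For $|\lambda|\ge1/3$ use $\phi(1/6)+\phi(-1/2)<2$. Hence $\gamma\ge2/3$. With equally frequent classes, the probability estimates of the fully grown bootstrap forest are therefore asymptotically no better than a constant.*

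## 5 Summary and discussions

In sparse problems, the candidate variables play two roles. They give the tree a chance to see a relevant variable, and they supply end cuts that keep harmful central splits from being chosen. The second role lowers the required number of candidates from nearly $d$ to $d^{a^*+o(1)}$, within the range (1). Heavy tails, rare classes and bootstrap duplicates can all strengthen it. The mechanism depends on allowing very small children.

The results are asymptotic, and a rough calculation suggests that their practical reach varies. With a 1% minority class, $d=10^4$ and $F=100$, some candidate usually has a minority point at an end. Under plain sampling its gain is close to $1$, well above $2v\log d\approx0.18$. The bootstrap effect for Gaussian noise relies on high multiplicities, and should be visible only for extremely large $d$.

We have not treated $a=a^*$, dependent inputs, or a growing number of relevant variables. Our consistency results do not cover fully grown trees. Our lower bounds concern squared error, and do not determine the error of the majority vote.

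## 6 Proofs

We write w.h.p. for "with probability tending to one". The letters $c,C$ denote positive constants that may change from line to line. Besides the standard inequalities of Bernstein, Chernoff, Doob and Marcinkiewicz–Zygmund, we use two classical facts.

* **Comparison** (Hoeffding, 1963, Theorem 4). The expectation of a continuous convex function of a sample sum is no larger for sampling without replacement than for sampling with replacement.
* **Kolmogorov's exponential bounds** (Stout, 1974, Theorem 5.2.2). Let $\Sigma_n$ be a sum of independent centered variables, each bounded by $c_n$, with $\mathrm{var}\,\Sigma_n=1$. If $x_n\to\infty$ and $x_nc_n\to0$, then $\log P(\Sigma_n>x_n)\sim-x_n^2/2$.

### 6.1 Proof of Lemma 1

We begin with the moment bound. Let $\tau(A)<\theta_1<\theta_2<\theta$. Apply Markov's inequality to the exponential in Definition 1, with $\lambda=\pm\sqrt{h/\omega}/\theta_1$. This gives
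$$\mu_A(wz^2\ge h,\ w=\omega)\le2e^{-h/(2\theta_1)}$$
for every $\omega$. Sum over $\omega\le h$, and note that $\mu_A(w>h)$ decays faster than exponentially. It follows that $\int e^{wz^2/(2\theta_2)}d\mu_A<\infty$. The response under any $\mu_{A'}$ can be coupled to lie within a fixed distance of $z$. Since $w$ has all exponential moments, Hölder's inequality gives the stated bound.

If $\tau(A)$ is finite, expanding the inequality in Definition 1 at $\lambda=0$ gives $v(A)\le\tau(A)$. Also $v(A)>0$. Continuity of $\gamma$ follows from the moment bound, the weak continuity of $A\mapsto\mu_A$, and the next lemma. Put $f_0(y,w)=e^{c_0|y|}+\sqrt{w!}$.

**Lemma 2** *Let $\mu_n\to\mu_A$ weakly on $\mathbb R\times\{1,2,\dots\}$, with $\int f_0\,d\mu_n$ bounded. Then $v(\mu_n)\to v(A)$ and $\liminf\tau(\mu_n)\ge\tau(A)$. If $\theta>\tau(A)$ and $\int e^{wy^2/(2\theta)}d\mu_n$ is also bounded, then $\limsup\tau(\mu_n)\le\theta$.*

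Proof: The first two statements follow from uniform integrability and Fatou's lemma. For the third, fix $\theta'>\theta$. Let $\Phi_n(\lambda)$ and $\Phi(\lambda)$ be the expectations of $\exp[w(\lambda z-\lambda^2\theta'/2)]$ under $\mu_n$ and $\mu_A$.

The integrands are at most $e^{wz^2/(2\theta')}$, which has a bounded moment of some order greater than one, by Hölder's inequality. On compact sets of $(z,w)$, the integrands indexed by $\lambda\in\mathbb R$ form an equicontinuous family. Hence $\Phi_n\to\Phi$ uniformly on $\mathbb R$. In the same way, $\Phi_n''\to\Phi''$ uniformly on $[-1,1]$.

Since $w\ge1$, we have $\Phi(\lambda)\le e^{-\lambda^2(\theta'-\theta)/2}$, and in particular $\Phi''(0)<0$. As $\Phi_n(0)=1$ and $\Phi_n'(0)=0$, we get $\Phi_n\le1$ on a fixed neighborhood of zero for large $n$. Outside that neighborhood, uniform convergence gives the same inequality. So $\tau(\mu_n)\le\theta'$ for large $n$. ∎

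### 6.2 Three lemmas on nodes

The first lemma is a uniform concentration bound of a familiar kind (Lugosi and Nobel, 1996; Wager and Walther, 2015). For a node with region $R$ and point set $I$, write $|R|$ for its volume, $N_R$ for its number of points, $A(R)$ for its box, and $\mu_I$ for the empirical law of $(y_i,w_i)$, $i\in I$. Let $n'$ be the number of points at the root. The distance between two laws will be the largest difference of their probabilities over the sets $\{y\le y_0,\ w=\omega\}$.

**Lemma 3** *Assume (3). There is a sequence $\delta_n\to0$ such that the following hold w.h.p.*

*(i) At every node that is split, $N_R=(1+o(1))n'|R|$, and $\mu_I$ is within $\delta_n$ of $\mu_{A(R)}$. For every possible split of that node, $G/\Omega$ is within $n^{-\delta/10}$ of the population gain. The population gain is zero for an irrelevant variable.*

*(ii) With sums taken over the terminal nodes,*
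$$\sum_R\big|N_R/n'-|R|\big|\le\delta_n,\qquad\sum_R|R|\,\big|\bar y_R-\bar g(A(R))\big|\le\delta_n .$$

Proof: W.h.p., $n'\ge cn$, $\max w_i\le L$, $\max|y_i|\le L^2$, and the empirical law of the positive $w_i$ is within $o(1)$ of its limit. Condition on the multiplicities. Truncating the responses at $L^2$ changes expectations by less than any power of $n$.

Take a grid of mesh $n^{-C}$, with $C$ large. W.h.p. no two observations share a grid interval in any coordinate. Every threshold can then be moved to the grid without changing any point set, and with a negligible change in volumes.

For a function $\varphi(y,w)$ bounded by $L^3$, let $\Delta_\varphi(R)$ be $\sum_i\varphi(y_i,w_i)1_R(\mathbf x_i)$ minus its expectation. There are $e^{O(DL)}$ grid regions defined by at most $D+1$ cuts. By Bernstein's inequality, w.h.p. all of them satisfy
$$|\Delta_\varphi(R)|\le L^5\big(\sqrt{n|R|D}+D\big),$$
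simultaneously for any fixed list of polynomially many $\varphi$ per region. We use $1$, $w$, $wy$, and the indicators of $\{y\le y_0,w=\omega\}$ and $\{y<y_0,w=\omega\}$ at $n$ equally spaced quantiles of $\mu_{A(R)}$.

If $N_R>k$, the bound is $O(L^5n^{-\delta/2}n|R|)$ for $R$ and for its children. This gives the first two claims in (i). If a child has relative volume at most $n^{-\delta/8}$, both $G/\Omega$ and the population gain are $O(L^4n^{-\delta/8})$. Otherwise, the proportions and means of the children have errors $O(L^7n^{-3\delta/8})$. This proves (i).

Each level of the tree contains at most $n/k$ split nodes, so there are at most $J=2n^{1-\delta}$ terminal nodes. The number of such grid trees, with a sign attached to each terminal node, is $e^{O(JL)}$. Bernstein's inequality for the signed sums gives $\sum_R|\Delta_\varphi(R)|\le L^4\sqrt{nJ}$ w.h.p. Taking $\varphi=1,w,wy$ and using $|\bar y_R|\le L^2$ proves (ii). ∎

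By (ii), the terminal node of the path and the terminal node of a new input $\mathbf X$ have asymptotically the same law in total variation.

Fix a compact set $\mathcal K$ of boxes, a function $f\ge f_0$ and a constant $C_0$. Call a point set $I$ *regular* if:

* it has at least $n^\delta$ points, all with $|y_i|\le L^2$ and $w_i\le L$;
* $\int f\,d\mu_I\le C_0$;
* $\mu_I$ is within $\delta_n$ of $\mu_A$ for some $A\in\mathcal K$.

We take $f=f_0$, except when a constant $\gamma'$ with $0<\gamma'<\min_{\mathcal K}\gamma$ is given. In that case we choose $\alpha>1$ with $\alpha\gamma'<\min_{\mathcal K}\gamma$, and take
$$f=f_0+e^{wy^2/(2\theta_0)},\qquad\theta_0=\alpha\min_{\mathcal K}\tau. \tag{5}$$

In both cases the average of $f$ at the root is bounded in probability, by Lemma 1 and the bound $P(w_i=\omega)\le1/\omega!$. Given the data and the tree, the averages of $f$ along the path form a nonnegative martingale, because $i_0$ is uniform. We combine Doob's inequality with Lemma 3. Outside an event whose limiting probability is arbitrarily small for large $C_0$, every node that the path splits while its box is in $\mathcal K$ is regular. We may therefore ignore that event in proving the propositions.

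**Lemma 4** *Put a regular set $I$ in uniformly random order, and consider all splits of this ordering. Fix $\beta>0$ and let $u=u(I)=2\beta v(\mu_I)\log d$. The following hold for large $n$, uniformly in $I$.*

*(a) The probability that some split other than an end cut has $G\ge u$ is at most $d^{-\beta+o(1)}$.*

*(b) Each of the $2\ell$ end cuts has $P(G\ge u)\le1/(2\ell)$.*

*(c) If $\gamma'>\max_{\mathcal K}\gamma$, then $P(\max G\ge u)\ge d^{-\gamma'\beta-o(1)}$.*

*(d) If $0<\gamma'<\min_{\mathcal K}\gamma$, then $P(\max G\ge u)\le d^{-\gamma'\beta+o(1)}$.*

*(e) Under the condition of (d), with probability at least $d^{-\beta-o(1)}$, some split has $G\ge u$ and all such splits are balanced.*

Proof: By compactness it suffices to treat a sequence of sets with $\mu_I\to\mu_A$, $A\in\mathcal K$. Write $N=|I|$, $v=v(\mu_I)$ and $\zeta_l=w_l(y_l-\bar y)$. Then $\sum\zeta_l=0$, $\sum\zeta_l^2=\Omega v$ and $|\zeta_l|\le2L^3$. By Lemma 2, $v\to v(A)>0$, so $u$ is of order $L$. Let $S_i$ and $\Omega_i$ be the sums of $\zeta$ and $w$ over the first $i$ points.

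(a) Generate the order from independent uniform variables $U_l$. Put $S(x)=\sum\zeta_l1\{U_l\le x\}$, $\Omega(x)=\sum w_l1\{U_l\le x\}$ and $x_0=\ell/(2N)$. Cover $[x_0,1/2]$ by $O(L^2)$ intervals whose endpoints have ratio at most $1+1/L$, and cover $[1/2,1-x_0]$ symmetrically.

Chernoff bounds at the endpoints, together with monotonicity, give the following outside an event of probability $e^{-L^2}$. Every split other than an end cut corresponds to some $x\in[x_0,1-x_0]$. Uniformly on this range, $\Omega(x)\sim x\Omega$ and $\Omega-\Omega(x)\sim(1-x)\Omega$. Thus
$$G=(1+o(1))\frac{S(x)^2}{x(1-x)\Omega}. \tag{6}$$

By symmetry, consider $x\le1/2$. The process
$$\frac{S(x)}{1-x}=\sum_l\zeta_l\,\frac{1\{U_l\le x\}-x}{1-x}$$
is a martingale with variance $\Omega vx/(1-x)$, and its terms are independent and bounded by $4L^3$. If $G\ge u$ somewhere in one of the intervals, the absolute value of the martingale reaches $(1-o(1))\sqrt{u/v}$ times its standard deviation at the right endpoint. We have $L^3\sqrt{u/(x_0\Omega)}\to0$. So Doob's inequality, with Bernstein's bound on the moment generating function, bounds the probability by $2\exp[-(1-o(1))u/(2v)]$. Summing over the intervals proves (a).

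(b) For $i\le\ell$, the gain is at most $2S_i^2/i$. All moments of $\zeta$ under $\mu_I$ are bounded. The comparison theorem and the Marcinkiewicz–Zygmund inequality give $E|S_i|^{24}\le Ci^{12}$. Hence $P(G\ge u)\le CL^{-12}\le1/(2\ell)$. The other end is symmetric.

(c) Let $\theta=v(A)/\gamma'$, so that $\theta<\tau(A)$. The inequality in Definition 1 fails for some $\lambda$. After changing the sign of $y$ if necessary, we may take $\lambda>0$. The expectation still exceeds one when restricted to $\{|z|\le C,\ w\le C\}$ for a large $C$. Let $\tilde S_r$ and $\tilde\Omega_r$ be the sums of $wz$ and $w$ over $r$ independent draws from $\mu_A$. Then
$$E\big[\exp(\lambda\tilde S_r-\lambda^2\theta\tilde\Omega_r/2);\ \tilde S_r\le C^2r,\ \tilde\Omega_r\le C^2r\big]\ge(1+c)^r. \tag{7}$$
We claim that there are positive integers $r,h,\omega$ with
$$P(\tilde S_r>h,\ \tilde\Omega_r=\omega)>e^{-h^2/(2\theta\omega)}. \tag{8}$$
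If not, partition the expectation in (7) according to $\tilde\Omega_r$ and the unit interval containing $\tilde S_r$. Since $\lambda h-\lambda^2\theta\omega/2\le h^2/(2\theta\omega)$, the expectation is at most $e^\lambda(1+C^4r^2)$. This contradicts (7) for large $r$.

The event in (8) is open. By weak convergence, (8) therefore holds for $r$ draws without replacement from $I$ when $n$ is large, even after any $O(L)$ points have been removed. Let $q=\lceil u\omega/h^2\rceil=O(L)$. The first $q$ blocks of $r$ points all realize the event with probability at least
$$e^{-qh^2/(2\theta\omega)}\ge ce^{-u/(2\theta)}=d^{-\gamma'\beta-o(1)}.$$
The split after these blocks then has gain at least $(qh)^2/(q\omega)\ge u$.

(d) By (5) and Lemma 2, $\limsup\tau(\mu_I)\le\alpha\tau(A)<v(A)/\gamma'$. So $\theta=v/\gamma'$ exceeds $\tau(\mu_I)$ for large $n$. The comparison theorem gives
$$E\exp(\lambda S_i-\lambda^2\theta\Omega_i/2)\le1$$
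for all $i$ and $\lambda$. Taking $\lambda=\pm h/(\theta\omega)$, we get $P(|S_i|\ge h,\ \Omega_i=\omega)\le2e^{-h^2/(2\theta\omega)}$. An end cut with $\Omega_i=\omega$ and $G\ge u$ has $S_i^2\ge(1-o(1))u\omega$. Sum over $i\le\ell$, $\omega\le\ell L$ and the two ends. The other splits are covered by (a), since $\gamma'<1$.

(e) The variable $S(1/2)$ is a sum of independent symmetric terms $\pm\zeta_l/2$, with variance $\Omega v/4$. Fix $\kappa\in(0,1)$. By Kolmogorov's bounds, the event
$$(1+\kappa)\sqrt{u\Omega}/2<S(1/2)\le\sqrt{u\Omega} \tag{9}$$
has probability $d^{-\beta(1+\kappa)^2+o(1)}$.

Consider the halves $\{U_l\le1/2\}$ and $\{U_l>1/2\}$. By Chernoff bounds, outside an event of probability $e^{-L^2}$, each has a fraction $1/2+o(1)$ of the points and of the multiplicity, and has empirical law within $1/L$ of $\mu_I$. The average of $f$ on each half is then at most $3C_0$. So both halves are regular, with modified constants. Condition on such a pair of halves satisfying (9). The split between them has $G\ge u$, and their internal orders are uniform.

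Let $\bar z=S(1/2)/\Omega(1/2)$, so that $|\bar z|\le3\sqrt{u/\Omega}$. Apply (d) to the left half with $\beta/17$ in place of $\beta$. With conditional probability tending to one, $|S_i-\Omega_i\bar z|\le\sqrt{u\Omega_i}/4$ throughout that half. If $\Omega_i\le\Omega/100$, it follows that $|S_i|\le0.55\sqrt{u\Omega_i}$, and so $G<u$. The right half is treated in the same way. Since $\kappa$ is arbitrary, (e) follows. ∎

Lemma 4 does not apply directly to a variable that was examined earlier on the path, because the current node depends on its order. The following device removes that dependence.

Fix an irrelevant variable $j$. Condition on $i_0$, the candidate sets, the multiplicities, the responses, and all input variables other than $j$. A *script* assigns an instruction to each step at which $j$ is a candidate. The instruction is either "pass" or one of the $2\ell$ end cuts, named by its side and size. At a pass, the *scripted path* uses the best split among the other candidates. At any other instruction, it makes the named cut on $j$. At the remaining steps it follows the usual rule.

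**Lemma 5** *For each script, given the point sets visited so far by the scripted path, variable $j$ orders the current point set uniformly. As long as all splits of the actual path on $j$ have been end cuts, the actual path agrees with one of the scripted paths.*

Proof: The first statement holds at the root. A step that does not use $j$ is determined by the current point set and the conditioning. A named cut reveals only which points occupy certain end positions, and leaves the order within each child uniform. This proves the first statement by induction. For the second, take the script that records what $j$ actually did. Deleting a losing candidate does not change the winning split. ∎

### 6.3 Proof of Proposition 1

Choose $\gamma'>\max_{\mathcal K}\gamma$ and $\beta>1$ with $\gamma'\beta<a$. Let $T=\lceil Kd/F\rceil$. By Lemma 4(c), a uniformly ordered variable has $\max G\ge u(I)$ on a regular set $I$ with probability at least $p=n^c/F$, for some $c>0$.

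We first show that w.h.p. each split of a regular node in the first $T$ steps has gain at least $u$. A point set at depth at most $T$ is described by at most $T$ triples, each consisting of a variable, a rank at the root, and a side. There are at most $(2dn+1)^T$ descriptions.

Fix a description. Condition on the variables named in it, the relevant variables, the responses and the multiplicities. This determines $I$. At least $d/2$ variables remain, and they order $I$ independently and uniformly. If $I$ is regular, fewer than $dp/4$ of them reach $u(I)$ with probability at most $e^{-dp/16}$. Since $dp/(TL)\to\infty$, w.h.p. every regular set with such a description has at least $dp/4$ variables that reach $u(I)$.

The set $M_t$ is independent of the data and of the node reached before step $t$. It misses all these variables with probability at most $e^{-Fp/4}=e^{-n^c/4}$. A union bound over $t\le T$ proves the claim.

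Now suppose that the claim holds but the proposition fails, for the first time at step $t$ and on variable $j$. Let $r$ be the number of earlier steps at which $j$ was a candidate. By Lemma 5, there is a script for those $r$ steps whose path has the following properties:

* all its nodes before the split at step $t$ are regular;
* each of its named cuts has gain at least $u$;
* at step $t$, variable $j$ has a split with gain at least $u$ that is not an end cut.

The gain of a named cut is determined by the point sets visited. We can therefore apply Lemma 5 and Lemma 4(a),(b) successively. For a script with $i$ named cuts, the three properties have conditional probability at most $(2\ell)^{-i}d^{-\beta+o(1)}$. There are $\binom ri(2\ell)^i$ such scripts, so the sum over all scripts is at most $2^rd^{-\beta+o(1)}$.

Finally, $r$ is Binomial$(t-1,F/d)$ and independent of $M_t$. Summing over $t$ and $j$ gives the bound
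$$TF\,(1+F/d)^T\,d^{-\beta+o(1)}=d^{1-\beta+o(1)}\to0. \qquad ∎$$

### 6.4 Proof of Proposition 2

Choose $\gamma'<\min_{\mathcal K}\gamma$ and $\beta\in(0,1)$ with $\gamma'\beta>a$. Put $\kappa=b(1-\beta)/2$. Then
$$Fd^{-\gamma'\beta+o(1)}\to0,\qquad T\to\infty,\qquad TFd^{-\beta}=n^{\kappa+o(1)}. \tag{10}$$
Since $t_mF/d$ is bounded in probability, we may restrict attention to $t_m+T\le Kd/F$ for a constant $K$. Constants below may depend on $K$. We consider the window of steps $t_m<t\le t_m+T$. W.h.p. none of them is relevant, so the box does not change during the window.

Call a candidate *new* if it has not been a candidate before, and *old* otherwise. We need three facts.

First, w.h.p. every step in the window has at least $cF$ new candidates. The number of variables not drawn in the first $Kd/F$ steps has mean $(1+o(1))e^{-K}d$ and variance at most $d$. So a fixed fraction of the variables remains undrawn, and a Chernoff bound applies at each step.

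Second, w.h.p. at least $cT$ steps in the window have no candidate on which the path has already split. There are at most $Kd/F$ such variables, so $M_t$ avoids them with conditional probability at least $e^{-2K}$.

Third, count the steps in the window at which the node is regular and some irrelevant candidate that has never been used for a split reaches the gain $u$. For such a candidate, the path so far agrees with the script consisting only of passes. Condition on the candidate sets, which determine $t_m$. By Lemma 5, Lemma 4(d) and (10), the expected count is at most $TFd^{-\gamma'\beta+o(1)}=o(T)$.

Call a step in the window *clean* if it splits a regular node, it is not relevant, it has at least $cF$ new candidates, and no old candidate reaches $u$. Suppose that the box is in $\mathcal K$ and the path lasts through the window. By the three facts, there are then at least $cT$ clean steps, except on an event of vanishing probability.

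Now reveal the values of each irrelevant variable only when it first becomes a candidate. Whether a step is clean is known before its new candidates are revealed, and these order the node independently and uniformly. If exactly one of them reaches $u$, and it does so only by balanced splits, then the chosen split is balanced. By Lemma 4(d),(e) and (10), this has conditional probability at least $Fd^{-\beta-o(1)}$.

We compare the successive clean steps with independent trials having this success probability. By (10), the probability that $cT$ clean steps occur but produce fewer than $n^{\kappa/2}$ balanced splits tends to zero. On the other hand, each balanced split multiplies the total multiplicity by at most $0.99$, so a path contains only $O(L)$ of them. This proves the proposition. ∎

### 6.5 Proof of Theorem 1

Let $V(A)$ be the diameter of $A$ if $g$ is nondegenerate, and the oscillation of $g$ on $A$ otherwise.

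**Lemma 6** *Let $g$ be additive, monotone in each variable, or nondegenerate, and let the stopping rule be admissible. For every $\kappa>0$,*
$$\lim_{m\to\infty}\limsup_{n\to\infty}P(\text{the path makes step }t_m\text{ and its box then has }V\ge\kappa)=0 .$$

Proof: If $\Gamma_j(A,\cdot)\equiv0$, then the average of $g$ over the other coordinates of $A$ does not depend on coordinate $j$. If this holds for all $j$, then $V(A)=0$ under each of the three assumptions on $g$. Both $V$ and $\Gamma_j$ are continuous. By compactness, there is $c>0$ such that every box with $V\ge\kappa$ has a variable $j$ with $\max_\rho\Gamma_j\ge2c$.

Given the past, a relevant step has this $j$ as a candidate with probability at least $1/s$. In that case, on the event of Lemma 3(i), the chosen split has population gain at least $c$. The population gain vanishes if $\rho\in\{0,1\}$ or if the side has length zero. By compactness again, such a split shortens a side of the box by at least a constant $c'>0$, whichever child is taken. This can happen at most $s/c'$ times. Since $V$ does not increase along the path, the lemma follows. ∎

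Assume (3) and (4), and fix $m$. We show that w.h.p. the path makes step $t_m$. We may restrict attention to $t_m\le Kd/F$, and $Kd/F<D$ for large $n$. Apply Proposition 1 with $\mathcal K$ the set of all boxes. W.h.p. all splits on irrelevant variables up to step $t_m$ are end cuts.

The probability that the path enters a child with at most $\ell$ points during these steps is at most $2\ell Kd/(Fk)$, which tends to zero. If it does not, the end cuts remove at most $\ell Kd/F=o(n)$ points in all. At a relevant step, the path keeps a fraction less than $\kappa<1/2$ of its points with probability at most $\kappa$. So, with probability at least $1-m\kappa-o(1)$, the node size remains at least $\kappa^mn'-o(n)>k$. Since $\kappa$ is arbitrary, the path makes step $t_m$ w.h.p.

By Lemma 6 and the continuity of $g$, the oscillation of $g$ on the terminal node of the path tends to zero in probability. By Lemma 3(ii), the same holds for the terminal node of $\mathbf X$, and the tree prediction $h$ satisfies $h(\mathbf X)-g(\mathbf X)\to0$ in probability. Predictions are bounded, so $\mathrm{IMSE}(h)\to0$. Jensen's inequality gives $\mathrm{IMSE}(\hat g)\le\mathrm{IMSE}(h)$.

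For the last statement, put $\delta=[1-b(1-a)]/2$, $\kappa=\delta/30$ and $D=\lceil L^2d/F\rceil$. Then (3) and (4) hold. It suffices to show that w.h.p. no node reaches depth $D$.

If side $j$ of $A$ has length $r_j$, the assumption on the derivatives gives
$$c\rho(1-\rho)r_j^2\le\Gamma_j(A,\rho)\le C\rho(1-\rho)r_j^2 .$$
At a node that is split, Lemma 3(i) gives $r_j\ge|R|\ge n^{-\kappa}/2$. So $r_j^2$ is much larger than the error $n^{-\delta/10}$. Every relevant step therefore cuts a relevant variable at a fraction bounded away from $0$ and $1$. It follows that every path ends within $O(L)$ relevant steps. W.h.p. the first $D$ steps include at least $cL^2$ relevant ones. ∎

### 6.6 Proof of Theorem 2

(i) Apply Proposition 2 with $\mathcal K=\{[0,1]^s\}$ and $m=0$ to the auxiliary stopping rule $D'=T$, $k'=\lceil Tn^{\kappa/2}\rceil$. W.h.p. the path reaches a node with at most $k'$ points in fewer than $T$ steps. By Lemma 3(ii), so does the path of $\mathbf X$.

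Even in the fully grown tree, that path can make at most $k'$ further steps. Since $T+k'=o(d/F)$, w.h.p. it contains no relevant step. This remains true for any $k$ and $D$, because stopping only shortens the path.

Let $\mathbf X'$ be obtained from $\mathbf X$ by replacing its relevant coordinates with an independent copy. Then $h(\mathbf X)=h(\mathbf X')$ w.h.p., and $h(\mathbf X')$ is independent of $g(\mathbf X)$. Predictions are bounded and all trees have the same law, so
$$E\big\{[g(\mathbf X)-\hat g(\mathbf X)]\,[g(\mathbf X)-Eg(\mathbf X)]\big\}\to\mathrm{var}\,g(\mathbf X).$$
The Cauchy–Schwarz inequality gives (i).

For (ii) we use the following lemma.

**Lemma 7** *Let $g$ be nondegenerate and the stopping rule admissible. Suppose that, for some fixed $m$, the path ends before step $t_{m+1}$ with probability bounded away from zero. Then $\liminf\mathrm{IMSE}(\hat g)>0$.*

Proof: On boxes with volume bounded below, every relevant variable has maximal population gain bounded below, by compactness. By Lemma 3(i), a relevant step cuts such a box at a fraction bounded away from $0$ and $1$. By induction, w.h.p. every box reached with at most $m$ relevant steps has volume at least some $c_m>0$. On these boxes the variance of $g$ is bounded below, again by compactness. By Lemma 3(ii),
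$$E\big\{g(\mathbf X)[g(\mathbf X)-\hat g(\mathbf X)]\big\}=E\sum_R|R|\,\mathrm{var}\big(g(\mathbf X)\mid\mathbf X\in R\big)+o(1),$$
where the sum is over the terminal nodes of one tree. By the hypothesis and Lemma 3(ii), the right side is bounded away from zero. The Cauchy–Schwarz inequality completes the proof. ∎

(ii) By Lemma 1, there is $\kappa>0$ such that $\gamma>a$ on the compact set $\mathcal K$ of boxes contained in the closed ball of radius $2\kappa$ about $\mathbf x$. The relevant coordinates of the point $i_0$ lie within $\kappa$ of $\mathbf x$ with a fixed probability $c>0$. Choose $m$ so that the upper limit in Lemma 6 is less than $c/2$.

For large $n$, with probability at least $c/2$, the path either ends before step $t_m$ or has its box in $\mathcal K$ after that step. W.h.p. $t_{m+1}-t_m$ exceeds the number $T$ of Proposition 2. So in the second case too the path ends before step $t_{m+1}$, except on an event of vanishing probability. Lemma 7 applies. ∎

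### 6.7 Proof of Theorem 3

Fix $m$. Since $F/d\to0$, w.h.p. each of the first $m$ relevant steps has exactly one relevant candidate. These candidates $j_1,\dots,j_m$ are asymptotically independent and uniform on $\{1,\dots,s\}$, and they are independent of the data. Let $A_0\supset\dots\supset A_m$ be the population cells obtained by cutting these variables in turn and keeping the cell that contains the point $i_0$.

We claim that, for $i\le m$, if the path makes step $t_i$, then its box after that step is within $o_P(1)$ of $A_i$. Suppose that this holds for $i-1$. By Lemma 3(i) and continuity, the normalized gains of $j_i$ converge uniformly to $\Gamma_{j_i}(A_{i-1},\cdot)$, while those of the irrelevant candidates converge to zero. The limit has a unique maximizer and a positive maximum. So $j_i$ is chosen, and its threshold converges to the population threshold. There are finitely many possible population thresholds, and $\mathbf x_{i_0}$ has a density. Hence w.h.p. the path takes the corresponding child, which proves the claim.

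Suppose that $a>a^*$. There are finitely many population cells of depth at most $m$. By Lemma 1 they have a compact neighborhood $\mathcal K$ on which $\gamma<a$. By the claim, w.h.p. the box stays in $\mathcal K$ through step $t_m$, or until the path ends. The proof of Theorem 1, with this $\mathcal K$ in Proposition 1, shows that the path makes step $t_m$ w.h.p. Since $m$ is arbitrary, consistency follows from Lemmas 6 and 3 as before.

Suppose that $a<a^*$. Choose a population cell $A$ with $\gamma(A)>a$, let $m$ be its depth, and let $\mathcal K$ be a compact neighborhood of $A$ on which $\gamma>a$. We have $A_m=A$ with probability at least $s^{-m}|A|-o(1)$, and $|A|>0$. On this event, up to vanishing probability, the path either ends before step $t_m$ or has its box in $\mathcal K$ after that step. By Proposition 2, it ends before step $t_{m+1}$ with probability bounded away from zero. Lemma 7 completes the proof. ∎
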